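\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
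\DeclareMathOperator{\Cat}{Cat}

\title{A Dimension-Free Bound for Perfect Codes Correcting Symmetric Errors of Limited Magnitude $s\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect code correcting $e$ symmetric errors of magnitude at most $s$ is a tiling of $\Z^n$ by translates of the error ball $\cB(n,e,s,s)$. For $e<n$ and large $n$, Guan and Wei showed that such a tiling requires $e<\sqrt{12.36n}$ when $s\geq 3$, and that for $s=2$ either $e=O(\sqrt{n\log n})$ or $e$ is linear in $n$. We prove a bound that does not involve $n$: if $s\geq 2$ and $1\leq e<n$, then every tiling has $e<500s^2$. Under the same hypotheses we also prove $(e+1)^2<\frac{4sn}{3(s-1)}$, which lowers the earlier constant and removes both the logarithm and the linear ranges. No lattice structure or periodicity is assumed. For the first bound, we show that a tiling with $e\geq 500s^2$ would yield a perfect Hamming-metric code of the same length and radius over $2s+1$ symbols.
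\end{abstract}

\section{Introduction}
Multilevel flash memories and some DNA storage systems hold their data as vectors of integers, and the typical error moves a few entries by a small amount. The \emph{limited-magnitude error model} \cite{Cassuto,Schwartz} describes this situation. In its symmetric form, up to $e$ entries change, each by at most $s$, so the error lies in the ball
$$\cB(n,e,s,s)\eqdef\{\vx\in\Z^n: |\vx[i]|\leq s\text{ for all }i,\ \wt(\vx)\leq e\},$$
where $\wt$ is the Hamming weight. A code is \emph{perfect} when the translates of this ball by the codewords tile $\Z^n$. For $e=n$ the ball is a cube and always tiles, so we assume $e<n$.

The case $e=1$ is the classical problem of tiling by crosses \cite{SteinSzabo}. Wei and Schwartz \cite{WeiSch} began the study of general $e$. They proved several non-existence results and observed that a perfect Hamming-metric code over $2s+1$ symbols lifts to a tiling. Zhang, Lian and Ge \cite{ZLG} classified the lattice tilings by $\cB(n,2,1,1)$. More recently, Xiao \cite{Xiao} excluded lattice tilings by $\cB(n,e,s,s)$ under various congruence conditions on the parameters. For arbitrary tilings with $s\geq 2$, the best bounds on $e$ that we know of come from an Elias-type argument of Guan and Wei.

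\begin{theorem}[\cite{GuanWei}]\label{thm:GW}
Suppose that $\cB(n,e,s,s)$ tiles $\Z^n$, where $e<n$.
\begin{enumerate}
\item If $s=2$ and $n\geq 1201$, then $e<\sqrt{8.80n\log_2n}$ or $\frac{11}{15}n<e<\frac{4n-2}{5}$.
\item If $s\geq 3$ and $n\geq 61$, then $e<\sqrt{12.36n}$, unless $s=3$, $n\leq 1347$ and $\frac23(n-1)<e<\frac{4n-2}{5}$.
\end{enumerate}
\end{theorem}

These bounds allow the number of errors to grow with the length. Our main result is that, for each $s\geq 2$, it stays bounded.

\begin{theorem}\label{thm:main}
Let $s\geq 2$ and $1\leq e<n$. If $\cB(n,e,s,s)$ tiles $\Z^n$, then
$$e<500s^2.$$
\end{theorem}

The proof uses the following theorem, which by itself improves both parts of Theorem~\ref{thm:GW}. It gives the better bound until $n$ is of order $s^4$.

\begin{theorem}\label{thm:sqrt}
Let $s\geq 2$ and $1\leq e<n$. If $\cB(n,e,s,s)$ tiles $\Z^n$, then
$$e\leq\frac{2(n-1)}{s+1}\qquad\text{and}\qquad (e+1)^2<\frac{4sn}{3(s-1)}.$$
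In particular, $e+1<\sqrt{8n/3}$ for $s=2$, and $e+1<\sqrt{2n}$ for $s\geq 3$.
\end{theorem}

As in \cite{GuanWei}, we look at the codewords in a ball of radius $e+1$. The Elias argument uses the average number of these codewords, whereas Theorem~\ref{thm:main} comes from the fluctuations of this number. The closest method is that of Chen, Huang and Luo \cite{CHL}. Their proof of the Golomb--Welch conjecture combines invariant averaging, a counting identity modulo $r+1$ for Lee balls of radius $r$, and moment inequalities for integer-valued functions. Our function $D$ below is the counterpart of their total deficit. Congruences and multiplicity counts were combined earlier for lattices of radius two \cite{LeungZhou,ZLG}. In our setting the congruence is used to force periodicity. We bound the variance of $D$ by the frequency with which the code fails to have period $2s+1$, and we show that each such failure makes $D$ correlate with the magnitudes of the error.

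\section{Preliminary}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $[a,b]^*$ for the same set without $0$. The $i$-th entry of $\vx$ is $\vx[i]$, and $\ve_i$ is the $i$-th unit vector. A \emph{direction} is one of the $2n$ vectors $\pm\ve_i$. Throughout, $s\geq 2$, $q\eqdef 2s+1$, $1\leq e<n$, $V\eqdef\cB(n,e,s,s)$, and $\cC\subseteq\Z^n$ is a perfect code. Thus every $\vx\in\Z^n$ has a unique expression
$$\vx=\vc(\vx)+\rho(\vx),\qquad \vc(\vx)\in\cC,\quad\rho(\vx)\in V.$$

\begin{definition}
An integer $a$ is \emph{small} if $1\leq|a|\leq s$, and \emph{large} if $s<|a|\leq 2s$. For $\vz\in[-2s,2s]^n$, let $\|\vz\|$ be the number of small entries of $\vz$ plus twice the number of large entries.
\end{definition}

This is the distance $d_s(\vz,\Zero)$ of \cite{GuanWei}. It is subadditive in each coordinate. A vector with $\|\vz\|\leq 2e$ is a difference of two elements of $V$: split each large entry into two small ones, and share the small entries evenly. This gives the following fact.

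\begin{proposition}[\cite{GuanWei}]\label{prop:dist}
If $\vc\neq\vc'$ are codewords and $\vc-\vc'\in[-2s,2s]^n$, then $\|\vc-\vc'\|\geq 2e+1$.
\end{proposition}

We use one substantial result from the literature.

\begin{theorem}[\cite{Best,Hong}]\label{thm:hamming}
For any alphabet size $q\geq 3$ and $3\leq e<n$, there is no perfect $e$-error-correcting code of length $n$ in the Hamming metric.
\end{theorem}

For a set $I$ of coordinates, let $S_r^I$ and $V_r^I$ consist of the vectors of $[-s,s]^n$ that vanish on $I$ and have weight exactly $r$ and at most $r$, respectively. We list the elements of $I$ in the superscript, and omit it when $I$ is empty. Let $N=n-|I|$ and $l\notin I$. Counting the pairs formed by a vector of $V_r^I$ and one of its nonzero coordinates gives
\begin{equation}\label{eq:vol}
2sN\,|V_{r-1}^{I\cup\{l\}}|\leq r|V_r^I|,\qquad 2s(N-r+1)\,|V_{r-1}^I|\leq r|V_r^I|.
\end{equation}

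A finite set $A\subset\Z^n$ acts on functions by $(Ag)(\vx)=\sum_{\vu\in A}g(\vx+\vu)$, and these operators commute. Let $Y_i$ be the operator of $\{a\ve_i:a\in[-s,s]^*\}$. Then $S_r^I$ is the $r$-th elementary symmetric polynomial in the $Y_l$ with $l\notin I$. If $f$ is the indicator function of $\cC$, the tiling condition reads $Vf=1$.

Finally, for a bounded function $g$ on $\Z^n$, let $\E g$ be the limit of its averages over $[-L,L]^n$ along a fixed non-principal ultrafilter. This mean is linear, positive and translation-invariant, and it satisfies H\"older's inequality. If $A=-A$, then $\E[g\cdot Ah]=\E[Ag\cdot h]$. In particular, $\E f=1/|V|$ and
\begin{equation}\label{eq:ball}
\E g=\E[f\cdot Vg],
\end{equation}
so a mean can be computed one ball at a time.

\section{Necessary Conditions for Perfect Codes}
The argument has three steps.
\begin{enumerate}
\item \textbf{Lines:} We examine how the balls divide a coordinate line. This proves Theorem~\ref{thm:sqrt} and describes the tiling wherever the period $q$ fails.
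\item \textbf{Local estimates:} We introduce a function $D$ whose values are prescribed modulo $e+1$, and estimate its sums over slices near a codeword.
\item \textbf{Moments:} For $e\geq 500s^2$, these estimates are compatible with the congruence only if the failures of periodicity have density zero. Theorem~\ref{thm:hamming} then applies.
\end{enumerate}

\subsection{Codewords in a Ball of Radius $e+1$}
Call a point $\vx$ \emph{$i$-isolated} if $\rho(\vx)\in S_e^i$. The indicator function of these points is $S_e^if$.

\begin{lemma}\label{lem:line}
A ball of the tiling that meets a line parallel to $\ve_i$ meets it either in one point, which is $i$-isolated, or in $q$ consecutive points, none of which is $i$-isolated. If fewer than $q$ points of the line lie strictly between two such intersections, then all of them are $i$-isolated.
\end{lemma}
\begin{IEEEproof}
The two cases occur when the line and the center of the ball differ in exactly $e$, or in fewer than $e$, of the coordinates other than $i$. A gap of fewer than $q$ points has no room for an intersection of the second kind.
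\end{IEEEproof}

Let $\cZ(\vx)\eqdef\{\vz\in S_{e+1}:\vx+\vz\in\cC\}$. Two vectors are \emph{close at $i$} if their $i$-th entries are nonzero and differ by at most $s$. The uniqueness in the first part of the next lemma appears in \cite{GuanWei}.

\begin{lemma}\label{lem:list}
For every $\vx\in\Z^n$ the following hold.
\begin{enumerate}
\item For small $a$, the point $\vx+a\ve_i$ is $i$-isolated if and only if $\vz[i]=a$ for some $\vz\in\cZ(\vx)$. This $\vz$ is unique.
\item Two distinct vectors of $\cZ(\vx)$ are close at no more than one coordinate.
\item If $\vz\in\cZ(\vx)$, then $\wt(\rho(\vx))=e$, and there is no coordinate at which $\vz$ and $\rho(\vx)$ have opposite signs.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both conditions in 1) say that $\vz=\vc(\vx+a\ve_i)-\vx$ lies in $a\ve_i+S_e^i$. Two close coordinates would give $\|\vz-\vz'\|\leq 2(e+1)-2$, against Proposition~\ref{prop:dist}. For 3), the vector $\vz+\rho(\vx)$ is a nonzero difference of codewords. We have $\|\vz+\rho(\vx)\|\leq e+1+\wt(\rho(\vx))$, and the inequality is strict if opposite signs occur. Proposition~\ref{prop:dist} now gives the claim.
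\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sqrt}]
Let $\vz\in S_{e+1}$ have all its nonzero entries equal to $s$, and choose $\vx$ with $\vx+\vz\in\cC$. Take $i\in\supp(\vz)\setminus\supp(\rho(\vx))$. By Lemma~\ref{lem:list}, both $\vx$ and $\vx+s\ve_i$ are $i$-isolated, and by Lemma~\ref{lem:line} so are the points between them. Hence $\cZ(\vx)$ contains $s$ vectors whose $i$-th entries are $1,\ldots,s$. They are pairwise close at $i$, so no two of them have nonzero entries of the same sign at another coordinate. Each uses $e$ of the $2(n-1)$ signed coordinates other than $i$, and $e$ of these are forbidden by Lemma~\ref{lem:list}(3). Thus $se\leq 2(n-1)-e$, which is the first inequality. In particular, $e<2n/3$.

The function $|\cZ(\vx)|=(S_{e+1}f)(\vx)$ has mean $|S_{e+1}|/|V|$. It is supported on the points with $\wt(\rho(\vx))=e$, which have density $|S_e|/|V|$. So we can choose a new point $\vx$ with
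$$K\eqdef|\cZ(\vx)|\geq\frac{|S_{e+1}|}{|S_e|}=\frac{2s(n-e)}{e+1}.$$
Let $k_i$ be the number of vectors of $\cZ(\vx)$ that are nonzero at $i$, and let $X=\sum_ik_i=(e+1)K$. By Lemmas~\ref{lem:line} and~\ref{lem:list}(1), their $i$-th entries are $k_i$ consecutive elements of the ordered set $[-s,s]^*$. In particular, $2sn/3\leq X\leq 2sn$. Two elements that are at most $s-1$ places apart in $[-s,s]^*$ differ by at most $s$. Hence at least $\sum_{h=1}^{s-1}(k_i-h)=(s-1)(k_i-s/2)$ pairs are close at $i$. Summing over $i$ and using Lemma~\ref{lem:list}(2), we get
$$(s-1)\left(X-\frac{sn}{2}\right)\leq\binom K2<\frac{X^2}{2(e+1)^2}.$$
On the other hand, $(X-2sn)(X-2sn/3)\leq 0$ says that $X^2\leq\frac{8sn}{3}(X-\frac{sn}{2})$. The second inequality follows.
\end{IEEEproof}

\subsection{Failures of Periodicity}
For the rest of the section and in the appendix, we assume for contradiction that $e\geq 500s^2$. By Theorem~\ref{thm:sqrt},
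\begin{equation}\label{eq:range}
e\geq 500s^2\geq 2000,\qquad n>\tfrac38(e+1)^2.
\end{equation}
Put $v\eqdef|V_{e-1}^i|$ and $v'\eqdef|V_{e-2}^{i,k}|$, where $i\neq k$. From \eqref{eq:vol} and \eqref{eq:range},
\begin{equation}\label{eq:vv}
\frac{v'}{e-1}\leq\frac{v}{2s(n-1)},\qquad qv'\leq\frac54\cdot\frac en\,v\leq\frac{4v}{e}.
\end{equation}
For a codeword $\vc$, let $\cT(\vc)$ be the set of directions $\vd$ with $\vc+q\vd\notin\cC$. Set $\cT(\vx)=\varnothing$ for $\vx\notin\cC$.

\begin{lemma}\label{lem:shift}
Let $\vd=\pm\ve_i$ belong to $\cT(\vc)$. For all but at most $4v/e$ vectors $\vu\in V_{e-1}^i$, the points $\vc+t\vd+\vu$ with $s<t\leq q$ are all $i$-isolated.
\end{lemma}
\begin{IEEEproof}
Assume $\vc=\Zero$, and first let $\vu\in V_{e-2}^i$. If $(s+1)\vd+\vu$ were $i$-isolated, its codeword $\vc'\neq\Zero$ would satisfy $\|\vc'\|\leq 2+(e-2)+e$, which is impossible. The ball at $\Zero$ contains $t\vd+\vu$ for $|t|\leq s$. So by Lemma~\ref{lem:line}, the next ball on this line occupies $s+1\leq t\leq 3s+1$, an interval with midpoint $q$. Therefore
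\begin{equation}\label{eq:next}
\rho(q\vd+\vu)\in V_{e-1}^i\qquad\text{for all }\vu\in V_{e-2}^i.
\end{equation}
Let $\vw=\rho(q\vd)\in V_{e-1}^i$, which is nonzero because $\vd\in\cT(\Zero)$. If $\wt(\vw)\geq 2$, choose $\vu\in V_{e-2}^i$ of weight $e-\wt(\vw)$ with support disjoint from that of $\vw$. Then $\rho(q\vd+\vu)=\vw+\vu$ has weight $e$, contradicting \eqref{eq:next}. Hence $\supp(\vw)=\{k\}$ for some $k\neq i$.

For $\vu\in S_{e-1}^{i,k}$ we now have $\rho(q\vd+\vu)=\vw+\vu\in S_e^i$. So $q\vd+\vu$ is $i$-isolated, and by Lemma~\ref{lem:line} so is $t\vd+\vu$ for $s<t<q$. There are $qv'$ other vectors in $V_{e-1}^i$, and \eqref{eq:vv} completes the proof.
\end{IEEEproof}

\subsection{Local Estimates}
Define
\begin{equation}\label{eq:D}
D\eqdef 2s(n-e)\,S_ef-(e+1)\,S_{e+1}f.
\end{equation}
Since $\sum_iS_e^i=(n-e)S_e$ and $\sum_iY_iS_e^i=(e+1)S_{e+1}$, we have $D=\sum_iD_i$, where
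\begin{equation}\label{eq:Di}
D_i\eqdef(2s-Y_i)S_e^if=E_iV_{e-1}^if,\qquad E_i\eqdef(Y_i-2s)(Y_i+1).
\end{equation}
The second expression for $D_i$ follows from $V=S_e^i+(1+Y_i)V_{e-1}^i$ and $Vf=1$. Expanding $E_i=(1+Y_i)^2-q(1+Y_i)$ gives
\begin{equation}\label{eq:E}
(E_ig)(\vx)=\sum_{\vd=\pm\ve_i}\sum_{a=1}^sa\,\bigl(g(\vx+(q-a)\vd)-g(\vx+a\vd)\bigr).
\end{equation}
In particular, $E_i$ annihilates constants and $\E D=0$.

We shall estimate the sums $\Phi_i\eqdef V_{e-1}^iD$. For $k\neq i$, write $A_r=V_r^{i,k}$ and put
$$\Delta_{ik}\eqdef A_{e-1}^2-A_eA_{e-2}.$$
In the language of stable polynomials, this is a Rayleigh difference of $V$. From
$$V=A_e+(Y_i+Y_k)A_{e-1}+Y_iY_kA_{e-2},\qquad V_{e-1}^i=A_{e-1}+Y_kA_{e-2},$$
we obtain $V_{e-1}^iV_{e-1}^k=A_{e-2}V+\Delta_{ik}$. As $A_{e-2}Vf$ is constant,
\begin{equation}\label{eq:Phi}
\Phi_i=V_{e-1}^iD_i+\sum_{k\neq i}E_k\Delta_{ik}f.
\end{equation}

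\begin{lemma}\label{lem:Delta}
Let $\vc\in\cC$, $i\neq k$ and $a,b\in[-2s,2s]^*$, and put $H\eqdef\left(1+\frac{11}{e}\right)\frac{v}{2s(n-1)}$.
\begin{enumerate}
\item If $a$ and $b$ are small, then $(\Delta_{ik}f)(\vc+a\ve_i+b\ve_k)=0$.
\item In all cases, $0\leq(\Delta_{ik}f)(\vc+a\ve_i+b\ve_k)\leq H$.
\item If $b$ is large, then $\sum_{l\neq k}(Y_l\Delta_{lk}f)(\vc+b\ve_k)$ equals the number of $\vu\in V_{e-1}^k$ for which $\vc+b\ve_k+\vu$ is $k$-isolated.
\end{enumerate}
\end{lemma}
The proof compares coefficients of monomials in the $Y_l$ and is given in Appendix~\ref{app}.

For $\vd=\pm\ve_i$ and $\vd'=\pm\ve_k$ we also write $\Phi_\vd=\Phi_i$ and $\Delta_{\vd\vd'}=\Delta_{ik}$. Let $\vd'\in\cT(\vc)$ and $b\in[1,s]$. By Lemmas~\ref{lem:shift} and~\ref{lem:Delta}(3),
\begin{equation}\label{eq:slack}
\sum_{\vd\perp\vd'}\sum_{a=1}^s\Bigl(H-(\Delta_{\vd\vd'}f)(\vc+a\vd+(q-b)\vd')\Bigr)\leq\left(1+\frac{11}{e}\right)v-\left(1-\frac4e\right)v=\frac{15v}{e}.
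\end{equation}
Every term on the left is nonnegative, by Lemma~\ref{lem:Delta}(2). Next, put
$$\gamma(a)\eqdef\frac{s+1}{2}-a,\qquad\sigma^2\eqdef\frac{s^2-1}{12}.$$
With $a$ and $b$ ranging over $[1,s]$, we have
\begin{equation}\label{eq:gamma}
\sum_a\gamma(a)=0,\qquad-\sum_aa\gamma(a)=\sum_a\gamma(a)^2=s\sigma^2,\qquad\max_a|\gamma(a)|\cdot\sum_bb=3s\sigma^2.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\vc\in\cC$. For $\vd\in\cT(\vc)$ and $a\in[1,s]$,
\begin{equation}\label{eq:loc1}
\Phi_\vd(\vc+(q-a)\vd)\leq\left(1+\frac{19}{e}\right)sv,\qquad\Phi_\vd(\vc+a\vd)\geq-av.
\end{equation}
Moreover,
\begin{equation}\label{eq:loc2}
\sum_{\vd\in\cT(\vc)}\sum_{a=1}^s\gamma(a)\,\Phi_\vd(\vc+a\vd)\geq\left(1-\frac{57}{e}\right)s\sigma^2v\,|\cT(\vc)|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\vd=\pm\ve_i\in\cT(\vc)$. Call $\vu\in V_{e-1}^i$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:shift}. We estimate the two terms of \eqref{eq:Phi}, using $D_i=(2s-Y_i)S_e^if$ for the first.

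Let $\vp=\vc+(q-a)\vd$. We always have $D_i\leq 2s$. If $\vu$ is good, then at least $s$ other points of the line within distance $s$ of $\vp+\vu$ are $i$-isolated, so $D_i(\vp+\vu)\leq s$. The first term of \eqref{eq:Phi} at $\vp$ is therefore at most $(1+4/e)sv$. By \eqref{eq:E} and Lemma~\ref{lem:Delta}(2), the second term is at most
$$\sum_{\vd'\perp\vd}\sum_{b=1}^sb\,\bigl(H-(\Delta_{\vd\vd'}f)(\vp+b\vd')\bigr).$$
This is at most $15sv/e$, by \eqref{eq:slack} with the two directions interchanged. The first bound in \eqref{eq:loc1} follows.

Now let $\vp=\vc+a\vd$. For $\vu\in V_{e-1}^i$, no point $\vc+t\vd+\vu$ with $|t|\leq s$ is $i$-isolated. So $-D_i(\vp+\vu)$ counts the $i$-isolated points of this form with $s<t\leq s+a$. This number lies in $[0,a]$, and it equals $a$ when $\vu$ is good. In the second term of \eqref{eq:Phi}, the values at $\vp+b\vd'$ vanish by Lemma~\ref{lem:Delta}(1). If $\vd'\notin\cT(\vc)$, then so do the values at $\vp+(q-b)\vd'$, by the same lemma applied to the codeword $\vc+q\vd'$. Hence
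\begin{equation}\label{eq:small}
\Phi_\vd(\vc+a\vd)=-av+\varepsilon_{\vd,a}+\sum_{\substack{\vd'\in\cT(\vc)\\ \vd'\perp\vd}}\sum_{b=1}^sb\,(\Delta_{\vd\vd'}f)(\vc+a\vd+(q-b)\vd'),
\end{equation}
where $0\leq\varepsilon_{\vd,a}\leq 4av/e$. This gives the second bound in \eqref{eq:loc1}.

Multiply \eqref{eq:small} by $\gamma(a)$, and sum over $a\in[1,s]$ and $\vd\in\cT(\vc)$. By \eqref{eq:gamma}, the first two terms contribute at least $(1-12/e)s\sigma^2v|\cT(\vc)|$. In the last term we may subtract $H$ from each value of $\Delta_{\vd\vd'}f$, because $\sum_a\gamma(a)=0$. Applying \eqref{eq:slack} for each $\vd'$ and $b$, we see that this term contributes at least $-3s\sigma^2\cdot(15v/e)\,|\cT(\vc)|$. This proves \eqref{eq:loc2}.
\end{IEEEproof}

\subsection{Moments and the Dimension-Free Bound}
For $\vx\in\Z^n$, consider the directions $\vd\in\cT(\vc(\vx))$ with $\rho(\vx)\cdot\vd>0$. Let $\tau(\vx)\leq e$ be their number, and let $\xi(\vx)$ be the sum of $\gamma(\rho(\vx)\cdot\vd)$ over them. For $\vd=\pm\ve_i$ and $a\in[1,s]$, the points of the ball at $\vc$ with $\rho(\vx)\cdot\vd=a$ form the slice $\vc+a\vd+V_{e-1}^i$. By \eqref{eq:ball},
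\begin{equation}\label{eq:mu}
\mu\eqdef\E\tau=sv\,\E|\cT|,\qquad 0\leq\mu\leq e.
\end{equation}
Choose an integer $\kappa\equiv 2s(n-e)\pmod{e+1}$ with $|\kappa|\leq(e+1)/2$, and set
$$F\eqdef D-\kappa S_ef.$$
By \eqref{eq:D}, every value of $F$ is a multiple of $e+1$.

\begin{lemma}\label{lem:moments}
We have
$$\E F^2\leq 1.41s^2\mu,\qquad\E[F\xi]\geq 0.97\sigma^2\mu,\qquad\E\xi^8\leq 105e^3\sigma^8\mu.$$
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:Di} and \eqref{eq:E},
$$\E D^2=\sum_i\E[f\cdot E_i\Phi_i]=\sum_{\vd}\sum_{a=1}^sa\,\E\Bigl[f(\vx)\bigl(\Phi_\vd(\vx+(q-a)\vd)-\Phi_\vd(\vx+a\vd)\bigr)\Bigr].$$
The pairs with $\vx\in\cC$ and $\vd\notin\cT(\vx)$ have indicator $f(\vx)f(\vx+q\vd)$. Translation by $q\vd$ gives
$$\E\bigl[f(\vx)f(\vx+q\vd)\,\Phi_\vd(\vx+(q-a)\vd)\bigr]=\E\bigl[f(\vx)f(\vx-q\vd)\,\Phi_{-\vd}(\vx-a\vd)\bigr],$$
so the contributions of these pairs cancel between $\vd$ and $-\vd$. Applying \eqref{eq:loc1} to the remaining pairs, we obtain
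\begin{equation}\label{eq:var}
\E D^2\leq 1.01\,v\,\E|\cT|\sum_{a=1}^sa(s+a)=1.01\,\frac{(s+1)(5s+1)}{6}\,\mu\leq 1.39s^2\mu.
\end{equation}
Here we used $(s+1)(5s+1)/6\leq 11s^2/8$ for $s\geq 2$.

We now pass from $D$ to $F$. The function $S_ef$ is an indicator, and its mean $\theta=1-|V_{e-1}|/|V|$ is at least $1/2$ by \eqref{eq:vol} and \eqref{eq:range}. By Lemma~\ref{lem:list}(3), $D$ vanishes wherever $S_ef$ does. Since $\E D=0$, it follows that
$$\E F=-\kappa\theta,\qquad\E F^2=\E D^2+\kappa^2\theta.$$
From $|F|\leq F^2/(e+1)$ we get $|\kappa|\theta\leq\E F^2/(e+1)$. This first gives $\kappa^2\theta\leq\frac12\E F^2$, so that $\E F^2\leq 2\E D^2\leq 2.78s^2e$. It then gives
$$\kappa^2\theta\leq\frac{(\E F^2)^2}{\theta(e+1)^2}\leq\frac{5.56s^2}{e}\,\E F^2\leq 0.012\,\E F^2.$$
Hence $\E F^2\leq\E D^2/0.988$, and \eqref{eq:var} yields the first bound.

For the other two bounds, divide each ball into classes according to the support and the signs of $\rho(\vx)$. Both $\tau$ and $S_ef$ are constant on a class. For a uniformly random point of a class, the absolute values of the nonzero entries of $\rho(\vx)$ are independent and uniform on $[1,s]$. So $\xi$ is a sum of $\tau$ independent symmetric random variables of variance $\sigma^2$. In particular, $\xi$ sums to zero on each class, and $\E[F\xi]=\E[D\xi]$ by \eqref{eq:ball}. The sum of $D\xi$ over the ball at $\vc$ is the left side of \eqref{eq:loc2}. Therefore \eqref{eq:ball} and \eqref{eq:mu} give
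$$\E[F\xi]\geq\left(1-\frac{57}{e}\right)\sigma^2\mu\geq 0.97\sigma^2\mu.$$

Finally, $\gamma(a)^2\leq 3\sigma^2$, so the $2h$-th moment of each summand is at most $3^{h-1}\sigma^{2h}$. This is at most the corresponding Gaussian moment $(2h-1)!!\,\sigma^{2h}$, and the odd moments vanish. Expanding the eighth power, we find that the average of $\xi^8$ on a class is at most $105\tau^4\sigma^8\leq 105e^3\sigma^8\tau$. The third bound follows from \eqref{eq:ball}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\mu>0$. Every nonzero value of $|F|$ exceeds $e$, so $|F|^{8/7}\leq e^{-6/7}F^2$. By H\"older's inequality and Lemma~\ref{lem:moments},
$$(0.97\sigma^2\mu)^8\leq\bigl(\E|F|^{8/7}\bigr)^7\,\E\xi^8\leq e^{-6}(1.41s^2\mu)^7\cdot 105e^3\sigma^8\mu.$$
We cancel $\mu^8$ and use $\sigma^2\geq s^2/16$ to obtain
$$e^3\leq\frac{105\cdot 1.41^7\cdot 16^4}{0.97^8}\,s^6<10^8s^6<(500s^2)^3.$$
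This contradicts \eqref{eq:range}.

Hence $\mu=0$, and so $\E|\cT|=0$. If every translate of $Q=[-q,2q-1]^n$ contained a codeword with $\cT(\vc)\neq\varnothing$, we would have $\E|\cT|\geq(3q)^{-n}$. After translating the code, we may thus assume that $Q$ contains no such codeword. Then $f(\vx)=f(\vx+q\vd)$ whenever $\vd$ is a direction and both points lie in $Q$. So $f$ agrees on $Q$ with a function $\tilde f$ that is periodic under $q\Z^n$. We have $V\tilde f=Vf=1$ on $[0,q-1]^n$, and therefore everywhere. Reduction modulo $q$ maps $V$ bijectively onto the Hamming ball of radius $e$ in $\Z_q^n$. Thus $\tilde f$ defines a perfect $e$-error-correcting code in $\Z_q^n$, contradicting Theorem~\ref{thm:hamming}. We conclude that $e<500s^2$.
\end{IEEEproof}

\section{Conclusion}
For every $s\geq 2$, a perfect code correcting $e<n$ symmetric errors of magnitude at most $s$ has $e<500s^2$, whatever its length. It also satisfies the bounds of Theorem~\ref{thm:sqrt}. Neither result assumes that the code is a lattice.

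We have not optimized the constant $500$. The case $s=1$ is not covered, since there the function $\gamma$ vanishes and no two symbols are close. For $s\geq 2$, our results do not decide whether any tiling with $2\leq e<n$ exists. A natural next question is whether $e$ is bounded by a constant that is also independent of $s$.

\appendices
\section{Omitted Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:Delta}}
Assume $\vc=\Zero$. For disjoint sets $J$ and $R$ of coordinates, write
$$Y_J^2Y_R=\prod_{l\in J}Y_l^2\prod_{l\in R}Y_l.$$
All the operators below are linear combinations of such monomials. Let $\vp\in[-2s,2s]^n$ be nonzero and vanish on $J\cup R$. Then $(Y_J^2Y_Rf)(\vp)$ counts, with multiplicity, codewords $\vp+\vg$ with $\supp(\vg)\subseteq J\cup R$. By Proposition~\ref{prop:dist}, each of them satisfies
\begin{equation}\label{eq:degree}
2e+1-\|\vp\|\leq\|\vg\|\leq 2|J|+|R|.
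\end{equation}
So monomials of degree less than $2e+1-\|\vp\|$ contribute nothing at $\vp$.

\emph{Part 1.} Here $\vp=a\ve_i+b\ve_k$ has $\|\vp\|=2$, while $\Delta_{ik}$ has degree at most $2e-2$. The claim follows.

\emph{Part 2.} Now $\|\vp\|\leq 4$, so only the degrees $2e-3$ and $2e-2$ matter. Say that a monomial $Y_J^2Y_R$ not involving $Y_i$ or $Y_k$ has \emph{type $m$} if
$$|J|=e-1-m\qquad\text{and}\qquad|R|\in\{2m-1,2m\},$$
where $0\leq m\leq e-1$. Let $W_m\geq 0$ be the sum of $(Y_J^2Y_Rf)(\vp)$ over the monomials of type $m$.

In the product $A_{e-1-h}A_{e-1+h}$, a monomial of type $m$ arises by giving $J$ to both factors, at most $m-h$ elements of $R$ to the first, and the other elements, at most $m+h$ of them, to the second. For both values of $|R|$ this can be done in $\binom{2m}{m-h}$ ways. Its coefficient in $\Delta_{ik}$ is therefore the Catalan number $\Cat_m=\binom{2m}{m}-\binom{2m}{m-1}$, and
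\begin{equation}\label{eq:cat}
(\Delta_{ik}f)(\vp)=\sum_m\Cat_mW_m\geq 0.
\end{equation}
Since $A_ef\leq 1$ and $\binom{2m}{m-1}=m\Cat_m$, we also have
\begin{equation}\label{eq:first}
\sum_mm\Cat_mW_m\leq(A_{e-2}A_ef)(\vp)\leq v'.
\end{equation}
It remains to bound $\sum_m(e-1-m)\Cat_mW_m$. We treat two ranges of $m$.

\emph{The range $m>e/4$.} By the same count, a monomial of type $m$ has coefficient $(e-1-m)\binom{2m}{m-2}$ in
$$\sum_{l\neq i,k}Y_l^2\,V_{e-4}^{i,k,l}\,V_e^{i,k,l}.$$
Apply this operator to $f$ at $\vp$, and use $V_e^{i,k,l}f\leq 1$. Together with both inequalities in \eqref{eq:vol} and with \eqref{eq:range}, this gives
$$\sum_m(e-1-m)\binom{2m}{m-2}W_m\leq(n-2)(2s)^2\,|V_{e-4}^{i,k,l}|\leq\frac{(e-2)(e-3)}{n-e+1}\,v'\leq\frac83v'.$$
For $m>e/4$ we have
$$\frac{\Cat_m}{\binom{2m}{m-2}}=\frac{m+2}{m(m-1)}\leq\frac{1}{m-3}\leq\frac{4}{e-12}.$$
Consequently,
\begin{equation}\label{eq:second}
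\sum_{m>e/4}(e-1-m)\Cat_mW_m\leq\frac{32v'}{3(e-12)}.
\end{equation}

\emph{The range $m\leq e/4$.} Fix such an $m$, and put $j=e-1-m$ and $L=\lceil 2e/3\rceil\leq j-1$. Let $\vp+\vg$ be a codeword counted in $W_m$. By \eqref{eq:degree}, $2e-3\leq\|\vg\|\leq 2e-2$. So the entries of $\vg$ on $J$ are large, except that one of them may be small, and the entries on $R$ are small. Hence $\vg$ arises from at most $2m+1$ pairs $(J,R)$. A large integer is an ordered sum of two small integers in at most $s$ ways, and a small integer in at most $2s$ ways. Thus $\vg$ is counted at most $2(2m+1)s^j$ times in $W_m$.

Suppose that two distinct such vectors $\vg,\vg'$ lie in a common closed orthant and are both large at the same $L$ coordinates. Then $\vg-\vg'\in[-2s,2s]^n$ and
$$\|\vg-\vg'\|\leq 2(2e-2)-3L<2e,$$
contradicting Proposition~\ref{prop:dist}. So each closed orthant contains at most $\binom{n-2}{L}$ of these vectors. Each vector has weight at most $j+2m$, and hence lies in at least a fraction $2^{-j-2m}$ of the closed orthants. There are therefore at most $2^{j+2m}\binom{n-2}{L}$ vectors in all. Using $(2m+1)\Cat_m=\binom{2m+1}{m}\leq 4^m$ and $2s\geq 4$, we get
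$$\Cat_mW_m\leq 2\cdot 16^m(2s)^{e-1-m}\binom{n-2}{L}\leq 2\cdot 4^m(2s)^{e-1}\binom{n-2}{L}.$$
By \eqref{eq:range}, $(n-e)/e\geq e/3$ and $e-2-L\geq e/4$, so
$$v'\geq(2s)^{e-2}\binom{n-2}{e-2}\geq(2s)^{e-2}\binom{n-2}{L}\left(\frac e3\right)^{e/4}.$$
It follows that
\begin{equation}\label{eq:third}
\sum_{m\leq e/4}\Cat_mW_m\leq 6s\left(\frac{12}{e}\right)^{e/4}v'\leq\frac{v'}{e^3}.
\end{equation}

Combining \eqref{eq:cat}--\eqref{eq:third} and using $e\geq 2000$, we obtain
$$(e-1)(\Delta_{ik}f)(\vp)\leq\left(1+\frac{32}{3(e-12)}+\frac{1}{e^2}\right)v'\leq\left(1+\frac{11}{e}\right)v'.$$
By \eqref{eq:vv}, this gives $(\Delta_{ik}f)(\vp)\leq H$.

\emph{Part 3.} Let $\vp=b\ve_k$, so that $\|\vp\|=2$. The number of vectors $\vu$ in the statement is $(V_{e-1}^kS_e^kf)(\vp)$. Both $V_{e-1}^kS_e^k$ and $\sum_{l\neq k}Y_l\Delta_{lk}$ have degree at most $2e-1$, and by \eqref{eq:degree} only this degree contributes at $\vp$. A monomial of this degree has $|J|=e-1-m$ and $|R|=2m+1$ for some $m\geq 0$. Its coefficient in the first operator is $\binom{2m+1}{m}$. In the second operator the index $l$ must lie in $R$, so the coefficient is $(2m+1)\Cat_m$. These two numbers are equal, which proves the claim. \hfill$\blacksquare$

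\end{document}
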